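# A Short Proof of Convergence to Low Welfare in Performative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who retrains for accuracy can push a population away from cooperation. Góis et al. (2025) made this precise for a collective risk dilemma with $N$ fully connected agents. The number of cooperators settles within two rounds, and from a beta-binomial start it settles at zero with probability $1-\mathcal O(1/N)$. Their proof writes the initial distribution with Gamma functions, applies Stirling's formula, and follows the trajectories case by case. We give a proof that needs none of these steps. It uses one pointwise bound on the prior, and the fact that each of $N$ independent uniform points has a uniformly distributed rank. The resulting bound is explicit at finite $N$. We also settle the boundary case of unanimity, where the stated rate holds exactly when the second Beta parameter is at least one.

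## 1 INTRODUCTION

A prediction is performative when it changes the outcome being predicted (Perdomo et al., 2020). Threshold problems are a natural example. A country deciding whether to pay for climate mitigation has little reason to do so if the forecast says that the common target is out of reach, or that it will be met anyway.

Góis et al. (2025) model this with a collective risk dilemma (CRD; Milinski et al., 2008) and a predictor trained by repeated risk minimization (RRM). Their Theorem 3.4 says that RRM stabilizes in two steps, and that with probability $1-\mathcal O(1/N)$ everyone then defects. The forecast becomes perfectly accurate while the group fails.

Most of their proof is spent estimating the chance that the first prediction lands at the threshold. They evaluate this chance as a ratio of Gamma functions, derive $\Gamma(x+a)\sim x^a\Gamma(x)$ from Stirling's formula, apply it three times, and simplify. The theorem only asks for an upper bound, however, and it is much easier to bound the prior *before* integrating. Our contributions are the following:

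- We prove the probability bound by a symmetry argument, with no special functions, limits or error terms. Beta priors with unbounded density need no separate treatment.
- We prove two-step stabilization without splitting into cases on how the population size relates to the threshold.
- We complete the statement at threshold $T=1$, which the original expansion does not reach. Under a $\mathrm{Beta}(\alpha,\beta)$ prior, the rate $\mathcal O(1/N)$ is true there if $\beta\ge1$ and false if $\beta<1$.

The whole proof of the theorem is in Appendix A and invokes no outside result.

## 2 A MODEL FOR PREDICTING A THRESHOLD GAME

We recall the part of the model of Góis et al. (2025) that their theorem concerns. The graph is fully connected, so all $N$ agents form one group. Agent $i$ either cooperates ($y_i=1$) or defects ($y_i=0$). For a threshold $T\in(0,1]$, the group succeeds when it has at least
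$$m=\lceil TN\rceil$$
cooperators.

**Definition 2.1.** (Payoff) Fix an endowment $B>0$, a cost $c$ and a risk $r$, with $0\le c<r\le1$. When $k$ agents cooperate in total, agent $i$ has expected payoff
$$B\,\big(1-r\,\mathbb 1[k<m]-c\,y_i\big).$$

### 2.1 Agent Responses

In round $t\ge1$ a prediction $\boldsymbol{\hat y}_t\in\{0,1\}^N$ is announced. Every agent fully trusts what it says about the others and plays a best response, defecting in case of a tie. This produces the actions $\boldsymbol y_t$.

An agent who expects $s$ others to cooperate gains $B(r\,\mathbb 1[s=m-1]-c)$ by cooperating. Therefore
$$y_{t,i}=1\iff\sum_{j\ne i}\hat y_{t,j}=m-1.\tag{1}$$
In words, only agents who believe themselves pivotal pay the cost. (If $c\ge r$ were allowed, nobody would ever cooperate and there would be nothing to prove.)

### 2.2 Retraining for Accuracy

RRM deploys the prediction that best fits the latest outcome. Since responses are deterministic, this means $\boldsymbol{\hat y}_{t+1}=\boldsymbol y_t$. We write
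$$\hat k_1=\sum_i\hat y_{1,i},\qquad k_t=\sum_i y_{t,i}$$
for the initially predicted number of cooperators and the actual number in round $t$.

## 3 MODEL DYNAMICS

All randomness comes from the first prediction. We keep the hypotheses of the original theorem.

**Assumption 3.1.** (Random start) a) $m\ge2$, and b) given $\theta$, the count $\hat k_1$ is binomial with $N$ trials and success probability $\theta$, where $\theta\sim\mathrm{Beta}(\alpha,\beta)$ and $\alpha,\beta>0$.

We denote the density of $\theta$ by
$$p(x)=C\,x^{\alpha-1}(1-x)^{\beta-1},\qquad 0<x<1.$$
The normalizing constant $C$ depends only on $\alpha$ and $\beta$, and we never need its value. Asymptotic notation refers to growing $N$ with $T,\alpha,\beta$ fixed.

### 3.1 Convergence to Full Defection

**Theorem 3.2.** (Theorem 3.4 of Góis et al., 2025, with explicit constants) *Under Assumption 3.1:*

1. *For every initial prediction, $k_t=k_2$ for all $t\ge2$.*
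2. *For every $t\ge1$,*
$$\mathbb P(k_t=0)\ge1-\frac{3C}{T(1-T)N}\qquad\text{if }T<1\text{ and }N\ge\frac1{1-T},\tag{2}$$
$$\mathbb P(k_t=0)\ge1-\frac{3C}{TN}\qquad\text{if }\beta\ge1.\tag{3}$$

*In particular, $\mathbb P(k_t=0)\ge1-\mathcal O(1/N)$, uniformly in $t$, whenever $T<1$ or $\beta\ge1$.* (proof in Appendix A)

The idea is as follows. Nobody is pivotal unless the predicted count is $m-1$ or $m$, so only these two starting values can produce cooperation. Whatever $\alpha$ and $\beta$ are, the prior density lies below $C/x+C/(1-x)$. Against the weights $1/x$ and $1/(1-x)$, the binomial probability of $k$ successes integrates to exactly $1/k$ and $1/(N-k)$. Both are $\mathcal O(1/N)$ near an interior threshold.

### 3.2 Unanimity

Theorem 3.2 gives no rate when $T=1$ and $\beta<1$. The original statement does not exclude these values, although its proof needs $(1-T)N\to\infty$. The exclusion is necessary.

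**Proposition 3.3.** (Slower rate under unanimity) *Under Assumption 3.1, let $T=1$, $\beta<1$ and $N\ge3$. For all $t\ge2$,*
$$\frac{C}{2^{\alpha+2}\beta}\,N^{-\beta}\le\mathbb P(k_t\ne0)\le C\Big(1+\frac1\beta\Big)N^{-\beta}.$$
(proof in Appendix B)

Theorem 3.2 therefore establishes the rate $\mathcal O(1/N)$ for every $(T,\alpha,\beta)$ for which it is true.

## 4 RELATED WORK

Perdomo et al. (2020) introduced performative prediction and RRM. The model and the theorem studied here are due to Góis et al. (2025), whose Appendix C contains the only earlier proof that we know of. The transition rule (5) below is theirs, as is the observation that only two initial counts matter. We replace their probability estimate and shorten their stabilization argument. Pivotality in threshold public goods games was studied much earlier, for instance by Palfrey and Rosenthal (1984).

The order $1/N$ is familiar in voting theory. Good and Mayer (1975) and Chamberlain and Rothschild (1981) show that, when voters share an uncertain bias, the chance of a tie is asymptotically proportional to the prior density at the threshold divided by $N$. Gelman et al. (2002) review this area. We avoid the limiting argument behind such results.

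Rates in de Finetti's theorem also control point probabilities, because a Kolmogorov bound between $\hat k_1/N$ and the continuous variable $\theta$ bounds every atom. Dolera and Favaro (2020) obtain such bounds through Edgeworth expansions, and Janson (2020) obtains them for Pólya urns from exact distributions. For Beta priors the Kolmogorov distance is $\mathcal O(1/N)$ only when $\alpha,\beta\ge1$ (Dolera and Favaro, 2020), so it does not give the full range of Theorem 3.2.

Both of our ingredients are classical. The symmetry argument is the one known as Bayes' billiards, after Bayes (1763), and it evaluates Euler's beta integral at integer arguments. Its standard use bounds each point probability by $\sup p/(N+1)$, which says nothing when $\alpha<1$ or $\beta<1$. We compare $p$ instead with $1/(x(1-x))$, the improper prior associated with Haldane (1948). We claim no novelty for either ingredient, only for the resulting proof of the theorem.

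## 5 DISCUSSION

The proof of (2) uses nothing about the prior except $x(1-x)p(x)\le C$. The left side is the density of the log-odds $\log(\theta/(1-\theta))$ at the point corresponding to $x$. Hence (2) holds for any prior whose log-odds have density at most $C$, with no continuity required.

The order $1/N$ cannot be improved in general. Under the uniform prior, $\hat k_1=m$ has probability $1/(N+1)$, and the count then stays at $m$. What our argument gives up is the exact leading constant, which Stirling's formula can supply but the theorem does not assert.

As in the original result, stability concerns the number of cooperators and not their identities. If $N=2m-2$ and $\hat k_1=m-1$, two halves of the population exchange roles in every round.

## 6 CONCLUSION

Convergence to low welfare under RRM follows from the pivotal rule, a pointwise bound on the prior, and the symmetry of $N$ uniform points. This route is shorter than the asymptotic one. It also yields finite-population bounds and extends beyond Beta priors.

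## References

Bayes, T. (1763). An essay towards solving a problem in the doctrine of chances. *Philosophical Transactions*, 53:370–418.

Chamberlain, G. and Rothschild, M. (1981). A note on the probability of casting a decisive vote. *Journal of Economic Theory*, 25(1):152–162.

Dolera, E. and Favaro, S. (2020). Rates of convergence in de Finetti's representation theorem, and Hausdorff moment problem. *Bernoulli*, 26(2):1294–1322.

Gelman, A., Katz, J. N., and Tuerlinckx, F. (2002). The mathematics and statistics of voting power. *Statistical Science*, 17(4):420–435.

Góis, A., Mofakhami, M., Santos, F. P., Gidel, G., and Lacoste-Julien, S. (2025). Performative prediction on games and mechanism design. In *AISTATS*. arXiv:2408.05146.

Good, I. J. and Mayer, L. S. (1975). Estimating the efficacy of a vote. *Behavioral Science*, 20(1):25–33.

Haldane, J. B. S. (1948). The precision of observed values of small frequencies. *Biometrika*, 35:297–300.

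Janson, S. (2020). Rate of convergence for traditional Pólya urns. *Journal of Applied Probability*, 57(4).

Milinski, M., Sommerfeld, R. D., Krambeck, H.-J., Reed, F. A., and Marotzke, J. (2008). The collective-risk social dilemma and the prevention of simulated dangerous climate change. *PNAS*, 105(7):2291–2294.

Palfrey, T. R. and Rosenthal, H. (1984). Participation and the provision of discrete public goods: a strategic analysis. *Journal of Public Economics*, 24(2):171–193.

Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. In *ICML*.

## A PROOF OF CONVERGENCE TO FULL DEFECTION

We first bound the probability of each starting count, and then follow the dynamics.

**Lemma A.1.** (Initial count) *For $0<k<N$,*
$$\mathbb P(\hat k_1=k)\le\frac Ck+\frac C{N-k}.$$
*If $\beta\ge1$, then $\mathbb P(\hat k_1=k)\le C/k$ for $0<k\le N$.*

*Proof.* Put $b_k(x)=\binom Nk x^k(1-x)^{N-k}$, so that $\mathbb P(\hat k_1=k)=\int_0^1b_k(x)p(x)\,dx$.

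Draw $N$ independent uniform points in $[0,1]$. By symmetry, the first point is the $k$-th smallest with probability $1/N$. Given that it lies at $x$, this event has probability
$$\binom{N-1}{k-1}x^{k-1}(1-x)^{N-k}=\frac kN\cdot\frac{b_k(x)}x.$$
Integrating over $x$ gives the first identity below. For $k<N$, replacing $(x,k)$ by $(1-x,N-k)$ gives the second:
$$\int_0^1\frac{b_k(x)}x\,dx=\frac1k,\qquad\int_0^1\frac{b_k(x)}{1-x}\,dx=\frac1{N-k}.\tag{4}$$
Since $x^\alpha(1-x)^\beta\le1$, we have
$$p(x)\le\frac C{x(1-x)}=\frac Cx+\frac C{1-x},$$
and if $\beta\ge1$ we have $p(x)\le C/x$. Multiply by $b_k(x)$ and apply (4). ∎

**Transitions.** Suppose $k$ agents are predicted to cooperate. Each of them expects $k-1$ other cooperators, and each of the remaining $N-k$ agents expects $k$. By (1), the number who actually cooperate is
$$f(k)=k\,\mathbb 1[k=m]+(N-k)\,\mathbb 1[k=m-1].\tag{5}$$
Setting $k_0=\hat k_1$, we have $k_t=f(k_{t-1})$ for all $t\ge1$. Both $m$ and $0$ are fixed points of $f$, the latter because $m\ge2$.

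**Stabilization.** If $k_0=k_1$, the sequence is constant. Otherwise one of $k_0,k_1$ differs from $m-1$, and $f$ sends it to one of the fixed points $0,m$. Either way, the sequence is constant from $k_2$ on.

**Probability.** If $k_0\notin\{m-1,m\}$, then $k_t=0$ for all $t\ge1$. It remains to sum Lemma A.1 over these two values, using $\frac1{j-1}+\frac1j\le\frac3j$ for $j\ge2$.

Under the conditions of (2), the integer $N-m+1$ exceeds $(1-T)N\ge1$, so it is at least $2$. Thus $0<m-1<m<N$, and
$$\mathbb P(k_t\ne0)\le\frac{3C}m+\frac{3C}{N-m+1}\le\frac{3C}{TN}+\frac{3C}{(1-T)N}=\frac{3C}{T(1-T)N}.$$
If $\beta\ge1$, the second bound of the lemma gives $\mathbb P(k_t\ne0)\le3C/m\le3C/(TN)$, which is (3). This completes the proof of Theorem 3.2. ∎

## B THE RATE IS SLOWER UNDER UNANIMITY

This appendix is not used in the proof of Theorem 3.2. Let $T=1$, $\beta<1$ and $N\ge3$, so that $m=N$. By (5), the count $N$ is fixed, $N-1$ moves to $1$ and then to $0$, and every other count moves directly to $0$. For $t\ge2$ it follows that
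$$\mathbb P(k_t\ne0)=\mathbb P(\hat k_1=N)=C\int_0^1x^{N+\alpha-1}(1-x)^{\beta-1}\,dx.$$
Split the integral at $1-1/N$.

- On $[1-1/N,1]$, the factor $(1-x)^{\beta-1}$ integrates to $N^{-\beta}/\beta$, while $1\ge x^{N+\alpha-1}\ge(1-1/N)^N2^{-\alpha}\ge2^{-\alpha-2}$.
- On $[0,1-1/N]$, the integrand is nonnegative and at most $N^{1-\beta}x^{N-1}$, so this part contributes at most $N^{-\beta}$.

Adding the two parts gives both bounds of Proposition 3.3. ∎
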